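# Tracking Nash Equilibria in Non-Stationary Potential Games: Near-Optimal Regret and Applications in Multi-Agent RL and Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ players who learn from bandit feedback in a potential game that drifts over time. We give Restarted Nested Audits (RestartAudit), a black-box reduction from tracking Nash equilibria to single-agent learning in a nearly stationary environment. Given any such learner with square-root regret, it has dynamic Nash regret $\widetilde O(\Delta^{1/3}T^{2/3})$ over $T$ episodes, where $\Delta\ge1$ is the variation budget. The prefactor is polynomial in $m$, and $\Delta$ need not be known. For potential games and Markov potential games, the best earlier bound polynomial in $m$ was $\widetilde O(\Delta^{1/5}T^{4/5})$, even with $\Delta$ known. The reduction allows arbitrary strategy sets, slower learners, and games that have only an approximate potential. For teams with $A$ actions per player, the minimax regret is shown to be $\widetilde\Theta((mA\Delta)^{1/3}T^{2/3})$. We apply the results to Markov potential games, with and without function approximation, and to congestion games.

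## 1. Introduction

In a potential game, one function records the gain from every unilateral change of strategy (Monderer and Shapley 1996). This structure makes Nash equilibria learnable without exploring the joint action space, whose size is exponential in the number of players. Most guarantees assume that the game stays fixed. Two standard applications violate that assumption.

- **Multi-agent RL:** Agents with a common reward play a Markov potential game. Their task and its dynamics may change while they learn.
- **Congestion games:** Users of a network play a potential game with exponentially many routes, in which the quality of each link varies over time.

For a single agent, Mao et al. (2020) gave a simple treatment of drift. Restart a stationary learner, show that it tolerates a small local variation without being told its size, and charge the errors to a variation budget $\Delta$. This attains the optimal rate $\Delta^{1/3}T^{2/3}$. They also observed that a partner who is *assumed* to change slowly is one more source of variation. We ask whether the same rate is possible when all players learn, the game drifts, and every player must keep best-responding.

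Jiang et al. (2024) studied this problem and obtained $\Delta^{1/5}T^{4/5}$ for potential games, leaving a polynomial gap to the single-agent lower bound. They identified the following obstacles.

- **Tests are expensive:** Checking an $\varepsilon$-equilibrium takes about $\varepsilon^{-2}$ plays of a deviation. That deviation may give *another* player a constant incentive to move.
- **Equilibria are not unique:** A fresh run of a learning algorithm may reach a different equilibrium even when nothing has changed, so comparing runs does not detect drift.
- **Tuning has no reward signal:** The Nash gap is not observed, so an outer bandit cannot tune the restart period as it does in Cheung et al. (2020) and Mao et al. (2020).

| Setting | Algorithm | Regret | Comment |
|---|---|---|---|
| Potential games | Jiang et al. (2024) | $(m^2A\Delta)^{1/5}T^{4/5}$ | needs $\Delta$ |
| | **RestartAudit** | $(m^2A\Delta)^{1/3}T^{2/3}$ | |
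| Teams | **RestartAudit** | $(mA\Delta)^{1/3}T^{2/3}$ | |
| | **Lower bound** | $(mA\Delta)^{1/3}T^{2/3}$ | even if $\Delta$ is known |
| Markov potential games | Jiang et al. (2024) | $(m^2H^6SA\Delta)^{1/5}T^{4/5}$ | needs $\Delta$ |
| | **RestartAudit** | $(m^2H^6SA\Delta)^{1/3}T^{2/3}$ | model-free |
| Congestion games | Jiang et al. (2024) | $\mathrm{poly}(m,F)\,\Delta^{1/4}T^{3/4}$ | needs $\Delta$ |
| | **RestartAudit** | $\mathrm{poly}(m,F)\,\Delta^{1/3}T^{2/3}$ | |

*Table 1. Dynamic Nash regret up to logarithms, for $\Delta\ge1$. The numbers of states, actions per player, steps per episode and facilities are $S,A,H,F$. Bold rows are proved here.*

**Main Contributions.**

1. We introduce RestartAudit. It keeps an incumbent profile and challenges it with freshly started single-agent learners. The profiles played during a challenge are themselves challenged at random. An expensive test therefore tends to reveal a better incumbent.
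2. For *every* sequence of games, we bound the regret in terms of $\Delta$ and the total improvement that the algorithm has certified (Theorem 1). The algorithm tunes itself on this observed quantity.
3. When an exact or approximate potential exists, it caps the certified improvement and acts as a second variation budget (Theorem 2). Neither budget, nor the approximation error, has to be known.
4. For teams, we prove a lower bound that matches in $m$, $A$, $\Delta$ and $T$ (Theorem 3).
5. We derive the bounds of Table 1, along with bounds for function approximation and continuous actions (Theorems 4–6).

**Related Works.** The single-agent rate is due to Besbes et al. (2014) for bandits, and Mao et al. (2020) established its tightness for episodic MDPs. Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) removed prior knowledge of the non-stationarity by starting tests at random times and at many scales. We borrow that device. Our abort rule also resembles the second test of Wei and Luo. Their reduction compares rewards with an optimistic estimate of the optimal value. Here the corresponding quantity is the global maximum of the potential, which can take exponentially many samples to find.

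The closest work is Jiang et al. (2024), who alternate between learning an equilibrium, committing to it and testing it at multiple scales. Their analysis charges constant regret to each learning or testing episode. Their best rate without knowledge of $\Delta$, over all classes they consider, is $\Delta^{1/5}T^{4/5}$. Anagnostides et al. (2023) treat time-varying games with full-information feedback.

For a fixed Markov potential game, Song et al. (2022) find an $\varepsilon$-Nash equilibrium in $\widetilde O(\varepsilon^{-3})$ episodes by letting one player learn at a time. We share their use of the potential as a measure of progress. Independent gradient methods are analyzed by Leonardos et al. (2022), Ding et al. (2022) and Dong et al. (2024), and congestion games by Cui et al. (2022). Approximate potentials for Markov games were studied by Guo et al. (2023); see also Etesami (2026). The independent methods use less coordination than ours.

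**Outline.** Section 2 gives the model, and Section 3 the algorithm. Section 4 analyzes arbitrary games, and Section 5 specializes to potential games. Section 6 contains the lower bound. Sections 7 and 8 give applications, and Section 9 concludes. Longer proofs are in the appendices.

## 2. Preliminaries

**Model:** Player $i\in[m]$ has a strategy set $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. There are $T\ge2$ episodes. The game of episode $t$ has mean payoffs $u_i^t:\mathcal X\to[0,1]$. The sequence of games is unknown and fixed in advance. When the profile $x^t$ is played, player $i$ receives feedback whose law depends only on $t$ and $x^t$. The feedback includes a payoff $R_i\in[0,1]$ with mean $u_i^t(x^t)$, and may include more, such as a trajectory. A *team* is a game in which all players receive the same payoff.

**Dynamic Regret:** Write $\partial_i^t(y;x)=u_i^t(y,x_{-i})-u_i^t(x)$ for the gain from a deviation. Define
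$$\mathrm{gap}^t(x)=\max_i\sup_{y\in\mathcal X_i}\partial_i^t(y;x),\qquad \mathcal R(T)=\sum_{t=1}^T\mathrm{gap}^t(x^t).$$
Every episode is charged at the profile actually played, exploration included. In particular, $\mathcal R(T)$ bounds each player's dynamic regret against the others.

**Variation:** Let $w_t=\sup_{i,x,y}|\partial_i^{t+1}(y;x)-\partial_i^t(y;x)|$. We work with any numbers $v_t\ge w_t$, chosen in each application. Put
$$\Delta_{[s,s']}=\sum_{t=s}^{s'-1}v_t,\qquad \Delta=\Delta_{[1,T]}.$$

**Potential:** Functions $\Phi^t:\mathcal X\to\mathbb R$ are *$\alpha$-potentials* if
$$\big|\partial_i^t(y;x)-\Phi^t(y,x_{-i})+\Phi^t(x)\big|\le\alpha\quad\text{for all }t,i,x,y.$$
Let $x^0$ be the initial profile and $\operatorname{osc}f=\sup f-\inf f$. The *potential budget* is
$$\Gamma=\sup\Phi^1-\Phi^1(x^0)+\sum_{t<T}\operatorname{osc}(\Phi^{t+1}-\Phi^t).$$
Any two profiles are joined by at most $m$ unilateral moves. In a team we may take $\Phi^t=u^t$. Hence
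$$\Gamma\le m\Big(1+\sum_tw_t\Big)\ \text{ if }\alpha=0,\qquad \Gamma\le1+2\sum_t\|u^{t+1}-u^t\|_\infty\ \text{ for teams}.\tag{1}$$

**Base Learner:** We need a single-agent learner that works with constant probability when the local variation is small.

**Assumption 1.** There are known $p\ge2$ and $C\ge1$ such that, with $\rho(n)=(C/n)^{1/p}$, every player $i$ has for each $n\le T$ an algorithm $\mathrm{Learn}_i(n)$ with the following property.

Fix $x_{-i}$ and an interval $I=[s,s']$ with $\Delta_I\le\rho(n)$. In round $a\in[n]$, the learner proposes $y_a$ and receives the feedback of $(y_a,x_{-i})$ in some game $t_a\in I$. The index $t_a$ may depend on earlier rounds and on outside randomness, but not otherwise on $y_a$ or the learner's coins. Then, with probability at least $7/8$,
$$\sum_{a=1}^n\Big(\sup_yu_i^s(y,x_{-i})-u_i^s(y_a,x_{-i})\Big)\le n\rho(n).$$

Sections 7 and 8 verify this assumption. It does not require the learner to be optimistic or to switch policies rarely.

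## 3. Algorithm: RestartAudit

The algorithm keeps an incumbent profile $\pi$. A *chain* is a sequence of profiles $z_0=\pi,z_1,\dots,z_k$, together with players $i_1,\dots,i_k$, such that $z_l$ and $z_{l-1}$ agree outside coordinate $i_l$. The *value* of its $l$-th prefix in game $t$ is
$$\psi_l^t=\sum_{a=1}^l\big(u^t_{i_a}(z_a)-u^t_{i_a}(z_{a-1})\big),\qquad\psi^t_0=0.$$
With an exact potential, $\psi^t_l=\Phi^t(z_l)-\Phi^t(\pi)$. Chains thus let us estimate potential differences from payoffs.

Fix $\delta\in(0,1)$. For scales $j=1,2,\dots$, set
$$D=\lceil\log_2T\rceil+1,\quad \iota=\ln\frac{8DT}{\delta},\quad \bar C=(64D)^pC\iota,\quad c_j=D2^{-j},\quad N_j=\lceil\bar Cc_j^{-p}\rceil .$$
An audit of scale $j$ looks for an improvement of order $c_j$. A counter $G$ records the total improvement certified so far. It determines the audit rates through
$$\lambda_0=\Big(\frac{m\bar C}{T}\Big)^{\frac1p},\qquad \lambda=\max\Big\{\lambda_0,\Big(\frac{m\bar CG}{T}\Big)^{\frac1{p+1}}\Big\},\qquad q_j=\frac{\lambda}{N_jc_j}.$$
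Scale $j$ is *active* when $c_j\ge8\lambda$.

> **Algorithm 1: RestartAudit** (halt after $T$ episodes)
>
> **Main loop.** Set $\pi\gets x^0$ and $G\gets0$. Repeatedly play $\pi$ for one episode and call Launch$((\pi),\infty)$.
>
> **Launch**$(z,\ell)$. Draw at most one scale, choosing each active $j<\ell$ with probability $q_j$. If $j$ is drawn, call Audit$(z,j)$.
>
> **Audit**$((z_0,\dots,z_{k-1}),j)$.
>
> 1. Draw $i_k\in[m]$ uniformly and start a fresh copy of $\mathrm{Learn}_{i_k}(N_j)$.
> 2. Run a *search phase* and then a *check phase*. During the search, $y$ is the learner's pending proposal. During the check, $y$ is frozen at its value in one uniformly drawn search episode. Each phase sets $Y_1=\dots=Y_k=0$ and repeats the following $N_j$ times.
>    - Let $z_k$ be $z_{k-1}$ with coordinate $i_k$ replaced by $y$.
>    - Draw $L\in\{0,\dots,k\}$ uniformly and play $z_L$.
>    - For each $l\in[k]$, add $(k+1)\sum_{a=1}^l(\mathbb 1[L=a]-\mathbb 1[L=a-1])R_{i_a}$ to $Y_l$.
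>    - If searching and $L=k$, give the feedback to the learner.
>    - Call Launch$((z_0,\dots,z_L),j)$.
>    - If $\min_lY_l<-50DN_jc_j$, *abort* this audit.
> 3. If the check ends with $Y_k\ge2N_jc_j$, *restart*: set $\pi\gets z_k$ and $G\gets G+c_j$, discard all running audits, and return to the main loop.

An audit's *own* episodes are those it plays directly, excluding nested audits. Each increment of $Y_l$ has conditional mean $\psi_l^t$ and absolute value at most $k+1$.

Active scales satisfy $j\le D-1$ and $N_j\le T$. Nested audits have strictly decreasing scales, so $k+1\le D$. The definitions also give
$$N_j\le2\bar Cc_j^{-p},\quad N_jc_j^2\ge(64D)^2\iota,\quad \frac{c_j}{128D\iota}\le\rho(N_j)\le\frac{c_j}{64D},\quad\sum_{j\text{ active}}q_jN_j\le\frac14.\tag{2}$$

**Remark 1 (Coordination).** The players share the random schedule, and each stores only its own coordinate of each chain. At most $D$ learners exist at once. In each audit episode, at most two players announce their payoffs. In a team, the common payoff makes announcements unnecessary.

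## 4. Analysis

Our first theorem does not assume a potential. From here on, $G$ denotes the final value of the counter, and $\widetilde O$ hides factors polylogarithmic in $T$, $1/\delta$ and the size parameters.

**Theorem 1 (Arbitrary games).** Under Assumption 1, with probability at least $1-\delta$,
$$\mathcal R(T)=O(D^2\iota\,T\varepsilon),\qquad\text{where}\quad\varepsilon=\max\Big\{\lambda_0,\Big(\frac{m\bar C(G+\Delta)}{T}\Big)^{\frac1{p+1}}\Big\}.$$

The proof splits each gap in two. Episode $t$ plays the end of a chain, which is $(\pi)$ in the main loop and $(z_0,\dots,z_L)$ in an audit. Let $\psi_t$ be the value of this chain in game $t$. Define the *excess* and the *dip* by
$$e_t=\psi_t+\mathrm{gap}^t(x^t),\qquad b_t=\max_{0\le l\le L}(-\psi_l^t),$$
with $\psi_t=b_t=0$ in the main loop. Then
$$\mathcal R(T)=\sum_t(-\psi_t)+\sum_te_t.\tag{3}$$
The excess is the value obtained by extending the chain with one best response.

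The first sum in (3) is controlled by the abort rule, however badly drift misleads the learner. Let $W$ be the sum of $N_jc_j$ over all launched audits. Appendix A defines an event $\mathcal E$ of probability at least $1-\delta$.

**Lemma 1.** On $\mathcal E$, we have $\sum_t(-\psi_t)\le106DW$ and $W\le4D\iota T\varepsilon$.

For the second sum, we show that a large excess is an opportunity to restart. If $e_t>0$, let $j(t)$ be the least $j$ with $6c_j\le e_t$. Since $e_t\le D$,
$$6c_{j(t)}\le e_t<12c_{j(t)}.$$
Let $\ell_t$ be the scale of the audit that owns episode $t$, with $\ell_t=\infty$ in the main loop. Call $t$ *$j$-stable* if $t+32N_j\le T$ and $\Delta_{[t,t+32N_j]}\le\rho(N_j)$. Call it *$j$-promising* if all of the following hold:

- $e_t>0$ and $j(t)=j<\ell_t$;
- scale $j$ is active;
- $b_t\le4De_t$;
- $t$ is $j$-stable.

**Lemma 2.** Suppose that a scale-$j$ audit is launched right after a $j$-promising episode. Conditionally on the past, with probability at least $1/(4m)$, this audit ends in a restart that adds at least $c_j$ to the counter.

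**Lemma 3.** Let $M_j$ be the number of $j$-promising episodes. On $\mathcal E$, we have $c_jM_j\le56\,\iota T\varepsilon$ whenever $c_j\ge\varepsilon$.

The lemmas are proved in Appendix A. Appendix B accounts for the remaining episodes and proves Theorem 1.

**Remark 2 (Why expensive tests are affordable).** Suppose that a tested deviation is nearly as good as the incumbent but has a large Nash gap. Then one more move leads to a profile much better than the incumbent, and a nested audit is likely to find it. Non-uniqueness causes no difficulty, because all comparisons are made with the current incumbent.

## 5. Unknown Variation and Potential Budgets

It remains to bound $G$. Restarts climb the potential. Only drift and the approximation error can undo that progress.

**Theorem 2 (Potential games).** Suppose that Assumption 1 holds and the games have $\alpha$-potentials. Without knowing $\Delta$, $\Gamma$ or $\alpha$, RestartAudit satisfies, with probability at least $1-\delta$,
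$$\mathcal R(T)=\widetilde O\Big(\big(mC(\Gamma+\Delta)\big)^{\frac1{p+1}}T^{\frac p{p+1}}+(mC)^{\frac1p}T^{1-\frac1p}+m^{\frac1{p+1}}\alpha T\Big).$$

The theorem follows by substituting the next lemma into Theorem 1.

**Lemma 4.** On $\mathcal E$, we have $G\le2\Gamma+T(2D\alpha)^{p+1}/\bar C$.

**Remark 3 (Exact potentials).** If $\Gamma+\Delta$ is replaced by an upper bound that is at least one, the middle term of Theorem 2 can be dropped. The first term dominates it when $mC\le T$, and exceeds the trivial bound $T$ otherwise. For $\alpha=0$, (1) therefore gives
$$\mathcal R(T)=\widetilde O\Big(\big(m^2C(1+\Delta)\big)^{\frac1{p+1}}T^{\frac p{p+1}}\Big).\tag{4}$$
For every $p$, the exponents of $\Delta$ and $T$ are those that Wei and Luo (2021) obtain for a single agent.

## 6. Lower Bounds

**Theorem 3.** Let $m,A\ge2$ and $1\le B\le T/(mA)$. For every algorithm, there is a sequence of $m$-player teams with $A$ actions per player and $\sum_t\|u^{t+1}-u^t\|_\infty\le B$ such that
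$$\mathbb E\,\mathcal R(T)=\Omega\big((mAB)^{1/3}T^{2/3}\big).$$

*Proof.* We use Theorem 1 of Besbes et al. (2014). For $K\ge2$ Bernoulli arms whose mean vectors $\mu^t$ have total sup-norm variation at most $B\in[1/K,T/K]$, the minimax dynamic regret is $\Omega((KB)^{1/3}T^{2/3})$. We embed such a bandit with $K\ge mA/6$. The embedding uses a Hamming syndrome, in the spirit of the stationary lower bound of Song et al. (2022).

Let $2^r$ be the largest power of two not exceeding $m$. Label $2^r$ players by the vectors $i\in\mathbb F_2^r$, and let the other players have no effect. An action is a pair $(\beta_i,\zeta_i)\in\mathbb F_2\times\mathbb Z_{\lfloor A/2\rfloor}$, with one action duplicated if $A$ is odd. Define
$$\sigma(x)=\Big(\sum_i\beta_i\,i,\ \sum_i\zeta_i\Big).$$
This map takes $K=2^r\lfloor A/2\rfloor$ values, where $\max\{2,mA/6\}\le K\le mA$.

From any profile, a single player can move $\sigma$ to any target. If the first component must change by $i$, then player $i$ flips $\beta_i$ and chooses $\zeta_i$ to match the second component.

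Let the common payoff be Bernoulli with mean $\mu^t(\sigma(x))$. Playing $x$ is then the same as pulling arm $\sigma(x)$, and $\mathrm{gap}^t(x)=\max\mu^t-\mu^t(\sigma(x))$. The bandit lower bound applies. ∎

**Remark 4 (Tightness).** Theorems 3 and 6 determine the minimax regret of teams up to logarithms, in the stated range of $B$. The factor $m$ in Theorem 3 relies on charging the realized profile. The exponents of $B$ and $T$ remain optimal if mixed profiles are charged instead, as a game with one effective player shows.

A term $\alpha T$ is also necessary for realized profiles. Matching pennies with payoffs in $\{0,\alpha\}$ has the $\alpha$-potential $\Phi=0$, and every pure profile has gap $\alpha$. We do not claim optimality of the factor $m^2$ in (4), or of the bounds when $\Delta<1$.

## 7. Application to Multi-Agent RL

### 7.1. Problem Setup

Each episode is a Markov game with $H$ steps, $S$ states, a fixed initial state, and at most $A$ actions per player. Rewards lie in $[0,1]$. At state $s$ and joint action $\mathbf a$, their means are $r^t_{i,h}(s,\mathbf a)$, and the transition kernel is $P_h^t(\cdot\mid s,\mathbf a)$. Following Mao et al. (2020), define
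$$\Delta_r=\sum_{t,h}\max_{i,s,\mathbf a}|r^{t+1}_{i,h}-r^t_{i,h}|,\qquad\Delta_P=\sum_{t,h}\max_{s,\mathbf a}\|P_h^{t+1}-P_h^t\|_1 .$$

Let $\mathcal X_i$ be the set of deterministic Markov policies, and let $u_i^t$ be player $i$'s expected return divided by $H$. Fixing $x_{-i}$ leaves player $i$ with an MDP, so $\mathcal X_i$ contains a best response among all policies. A Markov potential game has $\alpha=0$. The regret in the original reward units is $H\mathcal R(T)$.

### 7.2. Tracking with Q-Learning

We use the stage-based optimistic Q-learning that Mao et al. (2020) run between restarts, with no extra bonus for drift.

**Lemma 5.** This learner satisfies Assumption 1 with $p=2$, $C=\widetilde O(H^3SA)$, and a choice of $v_t$ for which $\Delta\le16(\Delta_r+\Delta_P)$.

The proof is in Appendix C. Combining the lemma with (1), (4) and Theorem 2 gives the following result.

**Theorem 4.** In a non-stationary Markov potential game, with probability at least $1-\delta$,
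$$H\mathcal R(T)=\widetilde O\Big(\big(m^2H^6SA(1+\Delta_r+\Delta_P)\big)^{1/3}T^{2/3}\Big).$$
For Markov teams, $m^2$ can be replaced by $m$.

The algorithm is model-free, needs no coverage assumption, and does not require a player to observe the others' actions.

### 7.3. General Function Approximation

Assumption 1 asks only for constant success probability. If drift is measured in Hellinger distance, a purely stationary guarantee is therefore enough.

Write $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Let $h_t$ be the supremum, over players and profiles, of the Hellinger distance between that player's feedback laws in games $t$ and $t+1$. Put $\Delta_{\rm Hel}=\sum_th_t$.

**Theorem 5.** Let $\alpha=0$ and $C\ge1$. Suppose that each player has, for every $n\le T$, a learner whose $n$-round regret is at most $\sqrt{Cn}$ with probability at least $15/16$, in every *fixed* game of the sequence and against every fixed $x_{-i}$. Then, with probability at least $1-\delta$,
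$$\mathcal R(T)=\widetilde O\Big(C^{1/2}\big(m^2(1+\Delta_{\rm Hel})\big)^{1/3}T^{2/3}\Big).$$

*Proof.* Take $v_t=23\sqrt C\,h_t$. Total variation is at most $\sqrt2\,\mathrm{Hel}$, so $w_t\le2\sqrt2h_t\le v_t$.

Suppose that $\Delta_{[s,s']}\le\sqrt{C/n}$. By the triangle inequality, every feedback law on this interval is within $\bar h=1/(23\sqrt n)$ of its counterpart in game $s$. The affinity $\int\sqrt{dP\,dQ}$ is concave in $P$. Hence, given the learner's history and proposal, the next feedback has affinity at least $1-\bar h^2$ with its law in game $s$.

Integrating out one round at a time, the whole transcript has affinity at least $(1-\bar h^2)^n$ with the stationary transcript. Their total variation distance is at most
$$\sqrt{1-(1-\bar h^2)^{2n}}\le\sqrt{2n}\,\bar h<1/16.$$
Thus Assumption 1 holds with $p=2$, and (4) finishes the proof. ∎

For example, suppose that every best-response problem is a $d$-dimensional linear MDP with known features. The algorithm of Jin et al. (2020) has regret $\widetilde O(\sqrt{d^3H^4n})$ with high probability. After normalization, $C=\widetilde O(d^3H^2)$, with no dependence on the number of states.

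## 8. Application to Congestion Games and Other One-Step Games

Adversarial bandit algorithms also satisfy Assumption 1.

**Lemma 6.** Suppose that a learner has expected regret at most $n\rho(n)/16$ relative to each fixed strategy, against an adaptive adversary. Then Assumption 1 holds with $v_t=16w_t$.

*Proof.* For every $y$, we have
$$u_i^s(y,x_{-i})-u_i^s(y_a,x_{-i})\le u_i^{t_a}(y,x_{-i})-u_i^{t_a}(y_a,x_{-i})+\Delta_I/16 .$$
The nonnegative sum in Assumption 1 therefore has expectation at most $n\rho(n)/8$. Apply Markov's inequality. ∎

In a congestion game, a strategy is a subset of $F$ facilities. Each facility yields a random reward in $[0,1]$ whose law depends on the episode and on its number of users. A player observes only the sum over its own facilities, divided by $F$. These games have exact potentials (Rosenthal 1973).

**Theorem 6.** Let $B=1+\sum_t\max_i\|u_i^{t+1}-u_i^t\|_\infty$. With probability at least $1-\delta$, the regret of RestartAudit is:

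1. $\widetilde O((m^2AB)^{1/3}T^{2/3})$ in potential games with $A\ge2$ actions per player, and $\widetilde O((mAB)^{1/3}T^{2/3})$ in teams;
2. $\widetilde O((m^2F^2B)^{1/3}T^{2/3})$ in congestion games;
3. $\widetilde O\big((m^2B)^{\frac1{d+3}}T^{\frac{d+2}{d+3}}\big)$ in potential games with $\mathcal X_i=[0,1]^d$, for fixed $d$, when each mean payoff is 1-Lipschitz in the player's own action.

*Proof.* We have $\sum_tw_t\le2B$. In each case we apply Lemma 6 and then (4), or Theorem 2 with (1) for teams.

1. Exp3 has pseudo-regret at most $\sqrt{2nA\ln A}$ (Bubeck and Cesa-Bianchi 2012). Take $p=2$ and $C=512A\ln A$.
2. With $x_{-i}$ fixed, the realized payoff is linear in the indicator vector of the chosen subset. For $K$ actions in $\mathbb R^F$ and payoffs bounded by one, Exp2 with John's exploration has pseudo-regret $O(\sqrt{nF\ln K})$ (Bubeck et al. 2012). Since $K\le2^F$, take $p=2$ and $C=O(F^2)$.
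3. Run Exp3 on a grid with $\lceil n^{1/(d+2)}\rceil$ points per axis. Its average regret, including the discretization error, is $\widetilde O(n^{-1/(d+2)})$. Take $p=d+2$ and $C$ polylogarithmic in $T$. ∎

## 9. Concluding Remarks

Nash equilibria of drifting potential games can be tracked at the single-agent rate, with polynomial dependence on the number of players and no knowledge of the drift. The potential limits the changes that the players cause, just as the variation budget limits those caused by the environment.

Our guarantees assume that the games are fixed in advance, and they use shared randomness. Outside teams, they also use a small amount of communication. Removing these requirements remains open, as does the best dependence on $H$ and, for general potential games, on $m$.

## Appendix A. Proofs of the Technical Lemmas

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and use two concentration facts.

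First, let $X_1,X_2,\dots\in[0,1]$ be a finite adapted sequence with conditional means $\mu_1,\mu_2,\dots$. Each of the inequalities
$$\sum X_a\le2\sum\mu_a+\iota,\qquad\sum\mu_a\le2\sum X_a+2\iota\tag{5}$$
fails with probability at most $e^{-\iota}$. Indeed, $\exp\sum(X_a-2\mu_a)$ and $\exp\sum(\mu_a/2-X_a)$ are supermartingales.

Second, call a phase of a scale-$j$ audit *accurate* if, at all times during the phase,
$$\Big|Y_l-\sum_t\psi_l^t\Big|\le N_jc_j\quad(l\in[k]),\qquad\Big|\sum_t\Big(\psi_t-\frac1{k+1}\sum_{l=0}^k\psi_l^t\Big)\Big|\le N_jc_j.\tag{6}$$
The sums over $t$ run through the phase's own episodes so far. These are at most $D$ martingales. Each has at most $N_j$ increments, and each increment lies conditionally in an interval of length $2D$. By the maximal Azuma–Hoeffding inequality and (2), a phase is inaccurate with conditional probability at most
$$2D\exp\big(-N_jc_j^2/(2D^2)\big)\le2De^{-2048\iota}.$$

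### A.1. Proof of Lemma 2

Let $t$ be the promising episode. Write $N=N_j$, $c=c_j$ and $I=[t,t+32N]$. With probability at least $1/m$, the audit draws a player $i$ attaining the maximum in $\mathrm{gap}^t(x^t)$. Condition on this, and put
$$g(y)=\sup_{y'}u_i^t(y',x^t_{-i})-u_i^t(y,x^t_{-i})\ge0.$$
We bound five failure probabilities, each by $1/8$.

**(a) The audit ends within $I$.** The rate $\lambda$ is constant during an audit, because a restart ends all audits. We claim that a scale-$j$ audit has expected duration at most $4N_j$, nested audits included. By induction on $j$ and (2), this expectation is at most
$$2N_j\Big(1+\sum_{j'<j}q_{j'}\cdot4N_{j'}\Big)\le4N_j.$$
Markov's inequality bounds the failure probability by $1/8$.

**(b) The learner has small regret.** Follow the learner until the search stops or time leaves $I$. Then complete its $N$ rounds with simulated feedback from game $t$. During the search, a pending proposal affects nothing until it is played. The game used in each round is therefore chosen as Assumption 1 permits. Since $\Delta_I\le\rho(N)$, we have $\sum_{a\le N}g(y_a)\le N\rho(N)$ except with probability $1/8$.

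**(c) The proposals are good on average over search episodes.** Let $n_a$ be the number of own search episodes in $I$ at which $y_a$ is pending. Each such episode plays $y_a$ with probability at least $1/D$. Hence $n_a$ has conditional expectation at most $D$ at the moment $y_a$ is proposed. It follows that
$$\mathbb E\sum_an_a\,g(y_a)\,\mathbb 1\Big[\sum_{a'\le a}g(y_{a'})\le N\rho(N)\Big]\le DN\rho(N)\le\frac{Nc}{64}.$$
So the probability that (b) holds and $\sum_an_ag(y_a)>Nc/8$ is at most $1/8$.

**(d) The frozen proposal is good.** Suppose that the search is completed and $g$ sums to at most $Nc/8$ over its episodes. The uniformly drawn proposal then has $g(y)\le c$, except with probability $1/8$.

**(e) Both phases are accurate.** This fails with probability at most $4De^{-2048\iota}<1/8$.

With probability at least $3/8$, none of these failures occurs. Assume this from now on.

Across $I$, every prefix value changes by at most $D\Delta_I\le c$. The prefixes with $l<k$ therefore have value at least
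$$-b_t-c\ge-(48D+1)c.$$
The full chain with proposal $y$ has value at least $e_t-g(y)-c\ge5c-g(y)$. By (6), in both phases,
$$Y_l\ge-(48D+2)Nc\quad(l<k),\qquad Y_k\ge-2Nc.$$
So the audit never aborts.

If a nested audit causes a restart, it adds some $c_{j'}>c$ to the counter. Otherwise the check is completed with $Y_k\ge4Nc-Nc\ge2Nc$, and this audit restarts. ∎

### A.2. The Event $\mathcal E$

For each $j$, list the $j$-promising episodes in order. Let $\lambda_{(a)}$ be the rate at the $a$-th one, and define
$$X_{j,a}=\frac{\lambda_0}{\lambda_{(a)}}\,\mathbb 1[\text{this episode launches a scale-}j\text{ audit that ends in a restart}].$$
Whether an episode is promising is determined before its call to Launch. No $j$-promising episode occurs during a scale-$j$ audit, so $X_{j,a}$ is determined before the next such episode. By Lemma 2, its conditional mean is at least
$$\frac{\lambda_0}{\lambda_{(a)}}\cdot\frac{q_j}{4m}=\frac{\lambda_0}{4mN_jc_j}.$$

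Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Every phase of every audit is accurate.
- **(E2)** For each $j$, the number of scale-$j$ audits is at most $\iota$ plus twice the sum of their conditional launch probabilities.
- **(E3)** $\sum_tb_t\le2D\sum_t\psi_t^-+2D^2\iota$.
- **(E4)** For each $j$, $M_j\lambda_0/(4mN_jc_j)\le2\sum_aX_{j,a}+2\iota$.

Properties (E2) and (E4) are instances of (5). For (E3), condition on everything preceding the draw of $L$ in episode $t$, and write $\mathbb E_t$ for the conditional expectation. Then
$$b_t\le\sum_{l=0}^k(\psi_l^t)^-\le D\,\mathbb E_t[\psi_t^-].$$
Now apply (5) to $\psi_t^-/D$.

There are at most $T$ audits and fewer than $D$ active scales. Hence $\Pr(\mathcal E^c)\le(4DT+2D)e^{-\iota}\le\delta$.

### A.3. Proof of Lemma 1

Consider a phase at scale $j$, however it ends. Before its last own episode, every $Y_l$ is at least $-50DN_jc_j$. That episode changes $Y_l$ by at most $D\le N_jc_j$. The first part of (6) then gives
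$$\sum_t\psi_l^t\ge-(50D+2)N_jc_j\quad\text{for every }l.$$
The second part gives $\sum_t(-\psi_t)\le(50D+3)N_jc_j\le53DN_jc_j$. Each audit has at most two phases, and main-loop episodes have $\psi_t=0$. This proves the first claim.

Throughout the run, $\lambda\le\varepsilon$. By (E2), there are at most $2T\varepsilon/(N_jc_j)+\iota$ audits of scale $j$. Whenever $c_j\ge\lambda_0$, which covers every launched scale,
$$N_jc_j\le2\bar C\lambda_0^{1-p}=2T\lambda_0/m\le2T\varepsilon.\tag{7}$$
Summing over scales gives $W\le D(2+2\iota)T\varepsilon\le4D\iota T\varepsilon$. ∎

### A.4. Proof of Lemma 3

The nonzero terms $X_{j,a}$ correspond to distinct restarts, each adding at least $c_j$. There are at most $G/c_j$ of them. After $n$ of them, the counter is at least $nc_j$. We use $\sum_{n\le x}n^{-1/(p+1)}\le\frac32x^{p/(p+1)}$ to obtain
$$\frac1{\lambda_0}\sum_aX_{j,a}\le\frac1{\lambda_0}+\sum_{1\le n\le G/c_j}\Big(\frac{T}{m\bar Cnc_j}\Big)^{\frac1{p+1}}\le\frac1{\lambda_0}+\frac{3T\varepsilon^p}{2m\bar Cc_j}.$$
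By (E4) and (2),
$$c_jM_j\le16m\bar Cc_j^{2-p}\Big(\frac{1+\iota}{\lambda_0}+\frac{3T\varepsilon^p}{2m\bar Cc_j}\Big)\le32\iota T\lambda_0+24T\varepsilon\le56\iota T\varepsilon.$$
The middle inequality uses $c_j\ge\varepsilon\ge\lambda_0$, $p\ge2$ and $m\bar C=T\lambda_0^p$. ∎

### A.5. Proof of Lemma 4

Suppose that the $n$-th restart replaces $\pi_{n-1}$ by $\pi_n$ and adds $\gamma_n$ to the counter. By (6), the full chain has average value at least $\gamma_n$ over the check phase. Some check episode $s_n$ therefore satisfies
$$\Phi^{s_n}(\pi_n)-\Phi^{s_n}(\pi_{n-1})\ge\gamma_n-D\alpha.$$
A restart discards all audits, so $s_1<s_2<\cdots$.

Consider the nonnegative quantity $\sup\Phi^t-\Phi^t(x)$, starting at $(t,x)=(1,x^0)$. Advancing $t$ by one raises it by at most $\operatorname{osc}(\Phi^{t+1}-\Phi^t)$. Changing $x$ from $\pi_{n-1}$ to $\pi_n$ at time $s_n$ lowers it by at least $\gamma_n-D\alpha$. Hence
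$$\sum_n(\gamma_n-D\alpha)\le\Gamma.$$
This settles the case $\alpha=0$.

For $\alpha>0$, call a restart *small* if $\gamma_n<2D\alpha$. Its audit owns at least $\bar C(2D\alpha)^{-p}$ episodes, so there are at most $T(2D\alpha)^p/\bar C$ small restarts. Finally,
$$\gamma_n/2\le\gamma_n-D\alpha+D\alpha\,\mathbb 1[n\text{ is small}].$$
Summing over $n$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Work on $\mathcal E$. Put $U=\sum_te_t^+$ and $Z=106DW$. By Lemma 1,
$$\sum_t(-\psi_t)\le Z=O(D^2\iota T\varepsilon).$$
Assign each episode with $e_t>0$ to the first case below that applies.

**Case 1: $e_t<96\varepsilon$.** These episodes contribute at most $96T\varepsilon$ to $U$. In all later cases $c_{j(t)}>8\varepsilon$, so scale $j(t)$ is active.

**Case 2: $j(t)\ge\ell_t$.** The episode is owned by an audit of scale $\ell_t$, and $e_t<12c_{\ell_t}$. A scale-$j$ audit owns at most $2N_j$ episodes. The contribution is at most $24W$.

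**Case 3: $b_t>4De_t$.** Gaps are nonnegative, so in every episode $\psi_t^+\le e_t^+$, and hence $\psi_t^-\le-\psi_t+e_t^+$. By (E3), the contribution is at most
$$\frac1{4D}\sum_tb_t\le\frac{Z+U}2+\frac{D\iota}2.$$

**Case 4: $t$ is not $j(t)$-stable.** Fix $j$. Each $v_s$ appears in $\Delta_{[t,t+32N_j]}$ for at most $32N_j$ values of $t$. So at most $32N_j(1+\Delta/\rho(N_j))$ episodes are not $j$-stable. By (2), those with $j(t)=j$ contribute at most
$$384\,(N_jc_j+128D\iota N_j\Delta).$$
Here $N_jc_j\le2T\varepsilon$ by (7), and $N_j\Delta\le2\bar C\varepsilon^{-p}\Delta\le2T\varepsilon$. Summing over scales gives $O(D^2\iota T\varepsilon)$.

**Case 5: all remaining episodes.** Each is $j(t)$-promising. By Lemma 3, they contribute at most
$$\sum_{j:\,c_j>8\varepsilon}12c_jM_j=O(D\iota T\varepsilon).$$

Add the five cases and use $T\varepsilon\ge1$. This gives $U\le U/2+O(D^2\iota T\varepsilon)$. By (3),
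$$\mathcal R(T)\le Z+U=O(D^2\iota T\varepsilon).\qquad∎$$

## Appendix C. Proof of Lemma 5

The stages come from Zhang et al. (2020), and the recursion from Jin et al. (2018). The treatment of drift uses the observation of Mao et al. (2020) that a uniform shift of the $Q$-values leaves the actions unchanged.

**The variation measure.** Let
$$\omega_{t,h}=\max|r_{i,h}^{t+1}-r_{i,h}^t|+H\max\|P_h^{t+1}-P_h^t\|_1,\qquad v_t=\frac{16}H\sum_h\omega_{t,h},$$
with the maxima taken as in Section 7.1. By backward induction, the expected return of any profile changes by at most $\sum_h\omega_{t,h}$ between games $t$ and $t+1$. Thus $v_t\ge w_t$, and $\Delta\le16(\Delta_r+\Delta_P)$.

**The learner.** Initialize $Q_h\equiv H-h+1$. Let $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$, and propose the greedy policy in each round.

Split the visits to each $(s,a,h)$ into stages of lengths $\tau_1=H$ and $\tau_{g+1}=\lfloor(1+1/H)\tau_g\rfloor$. When a stage of length $\tau$ ends, update
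$$Q_h(s,a)\gets\min\big\{Q_h(s,a),\ \operatorname{avg}[R+V_{h+1}(s')]+\beta(\tau)\big\}.$$
Here $\beta(\tau)=H\sqrt{\iota'/\tau}$ and $\iota'=\ln(64SAHT)$. The average is over the observed rewards $R$ and next states $s'$ of that stage. Each sample uses $V_{h+1}$ as it stood at the start of the sample's round.

**Optimism after a shift.** Fix $i$, $x_{-i}$, $n$ and $I$ as in Assumption 1. We may assume $\rho(n)\le1$, since otherwise the claim is trivial. Let $Q^\star,V^\star$ be the optimal values of player $i$'s MDP in the first game of $I$, which we call the reference game.

Let $\eta_h$ be the sum of $\omega_{t,h}$ over consecutive pairs of games in $I$. Put
$$\eta=\sum_h\eta_h=H\Delta_I/16\le H.$$
In every game of $I$, the conditional mean of $R+V_{h+1}^\star(s')$ is within $\eta_h$ of $Q_h^\star(s,a)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $15/16$ every completed stage satisfies
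$$\big|\operatorname{avg}[R+V^\star_{h+1}(s')]-Q_h^\star(s,a)\big|\le\beta(\tau)+\eta_h.\tag{8}$$

Define $\widetilde Q_h=Q_h+\sum_{h'\ge h}\eta_{h'}$, and define $\widetilde V_h$ in the same way. The greedy actions are unchanged. Induction over updates, using (8), gives $\widetilde Q_h\ge Q_h^\star$. Once a stage has been completed, (8) also gives
$$(\widetilde Q_h-Q_h^\star)(s,a)\le\operatorname{avg}\big[(\widetilde V_{h+1}-V_{h+1}^\star)(s')\big]+2\beta(\tau)+2\eta_h,\tag{9}$$
where the average is over the latest completed stage. During the first stage, the left side is at most $2H$.

**The recursion.** Index rounds by $k\in[n]$, and set
$$O_h=\sum_k(\widetilde V_h^k-V_h^\star)(s_h^k)\ge0,\qquad L_h=\sum_k\big(V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big).$$
Because actions are greedy, the left side of (9) sums to $O_h+L_h$ over the visited pairs. On the right side, each sample receives total weight at most $\tau_{g+1}/\tau_g\le1+1/H$.

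Each triple completes $O(H\log T)$ stages, since $\tau_{g+1}\ge(1+\frac1{2H})\tau_g$. A completed stage of length $\tau$ supplies the bonus for at most $2\tau$ visits. By Cauchy–Schwarz, the bonuses at step $h$ sum to $\widetilde O(\sqrt{H^3SAn})$. Therefore
$$O_h+L_h\le(1+1/H)\,O_{h+1}+2SAH^2+\widetilde O(\sqrt{H^3SAn})+2n\eta_h.$$
Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The terms $O_h$ telescope, leaving
$$\sum_hL_h\le6SAH^3+\widetilde O(\sqrt{H^5SAn})+6n\eta.$$

**Regret in the reference game.** Telescope $V^\star$ along the trajectory of round $k$. This shows that $V_1^\star(s_1)$ exceeds the proposal's expected return in game $t_k$ by at most
$$\mathbb E\Big[\sum_h\big(V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big)\ \Big|\ \text{past},\,t_k\Big]+\eta.$$
Evaluating the proposal in the reference game costs at most another $\eta$.

The sum inside the expectation lies in $[0,H^2]$. A second application of the Azuma–Hoeffding inequality replaces the conditional expectations by $\sum_hL_h+O(H^2\sqrt n)$, with failure probability at most $1/16$.

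Now divide by $H$. With probability at least $7/8$, the sum in Assumption 1 is at most
$$6SAH^2+\widetilde O(\sqrt{H^3SAn})+n\Delta_I/2.$$
We have $n\ge C$ and $\Delta_I\le\rho(n)$. For a sufficiently large $C=\widetilde O(H^3SA)$, this expression is therefore at most $\sqrt{Cn}=n\rho(n)$. ∎
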